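# Closure of the equilibrium set and overfitting in parameter identification for the Swift–Hohenberg equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Model parameters can be estimated from a single pattern by finding the nearest equilibrium of the model. This raises the question of which patterns can be approximated by equilibria. It is answered here for the Swift–Hohenberg equation on a periodic square, with bounded wavenumber, a non-focusing cubic term, and coefficients which are otherwise unrestricted. The $L^2$ closure of the equilibrium set is obtained by adding exactly the measurable functions with values in $\{0,h\}$ or $\{-h,h\}$ for some constant $h$. The approximating equilibria, which are unstable, are rigid assemblies of droplets with multilayer walls. As a consequence, any finite set of independent linear measurements can be fitted to arbitrary accuracy. For a nonconstant equilibrium contaminated by increasingly fine pixel noise, the minimum distance estimate recovers the equilibrium if the noise is small, and its parameters diverge if the noise exceeds an explicit level.

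**Keywords** Parameter estimation · Pattern formation · Lyapunov–Schmidt reduction

**Mathematics Subject Classification** 35R30 · 35B25 · 35B36

## 1 Introduction

A steady pattern carries information about the model which produced it. A common way to extract this information is to adjust parameters until a solution of the model resembles the data (Garvie et al. 2010; Sgura et al. 2019; Yoshinaga and Tokuda 2020). Glasner (2021) expressed this geometrically. The equilibria for all parameter values are collected into one set $\mathcal M_0$, and the estimate is read off from the point of $\mathcal M_0$ closest to the data. That work also introduced regularized sets $\mathcal M_C$, and sought the global minimizer by continuation to $C=0$.

A close fit is informative only if the model cannot fit everything. Von Neumann's remark that four parameters suffice to fit an elephant (Dyson 2004) is relevant here, since the first test problem of Glasner (2021) is a Swift–Hohenberg equation with four parameters. This paper determines the $L^2$ closure of its equilibrium set on a periodic square, when the wavenumber is bounded and the cubic term is non-focusing. The closure contains every black and white picture, and apart from equilibria it contains nothing else. The consequences for noisy data are then worked out.

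Non-closed model classes and diverging parameters are familiar for neural networks (Petersen et al. 2021; Zuazua 2026). There a richer class requires more parameters. Here the number of parameters is fixed, and the flexibility comes from the multiplicity of equilibria.

In one dimension this multiplicity is well understood. Kinks exist (Peletier et al. 1995), and their oscillating tails lock them into multiple transitions (Coullet et al. 1987; Kalies and VanderVorst 1996). The stability of bound states of this kind was analyzed by Sandstede (1998). In the plane, radial, symmetric and localized Swift–Hohenberg equilibria have been constructed (Lloyd and Sandstede 2009; Kolonitskii et al. 2024; Cadiot et al. 2024), and there is a general theory of weakly interacting pulses (Zelik and Mielke 2009). The constructions closest to the present one concern second order stationary problems: the many-droplet equilibria of Bates and Fusco (2000), and the spike networks of Ao et al. (2016).

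These results do not give strong approximation of an arbitrary picture, and we know of no earlier description of the closure. Spikes occupy negligible area, and equal discs cannot fill a region. The first new ingredient is to use the number of layers in a wall to produce droplets of many sizes at the same parameter values. The second is to hold them in prescribed places with a rigid lattice of very small droplets.

The paper is organized as follows. Section 2 states the closure theorem, and Sect. 3 identifies the possible limits of equilibria. Droplets are constructed in Sect. 4 and assembled in Sect. 5. Section 6 applies the result to parameter estimation.

## 2 Formulation of the closure problem

The model is

$$u_t=-(\Delta+K^2)^2u+\alpha u+\beta u^2-\gamma u^3\equiv N(u;\mu) \tag{1}$$

on $\Omega=(\mathbb R/\mathbb Z)^2$. Any other periodic square reduces to this one by scaling. The parameters $\mu=(K,\alpha,\beta,\gamma)$ belong to

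$$P=\mathcal K\times\mathbb R\times\mathbb R\times[0,\infty),$$

where $\mathcal K\subset[0,\infty)$ is compact and nonempty. It may be a single point. Given target data $u_T\in L^2(\Omega)$ and $C\ge0$, let

$$\mathcal M_C=\{u\in H^4(\Omega)\mid N(u;\mu)+C(u_T-u)=0\ \text{ for some }\mu\in P\}.$$

The minimum distance problem is to minimize $\|u-u_T\|$ over $\mathcal M_0$, where $\|\cdot\|$ is the $L^2$ norm. The regularized problem uses $\mathcal M_C$ with $C>0$ instead. Define the set of *binary pictures*

$$\mathcal B=\{\,h\mathbf 1_E,\ \ h(2\cdot\mathbf 1_E-1)\ \mid\ h\in\mathbb R,\ E\subset\Omega\text{ measurable}\}.$$

**Theorem 1** *The closure of $\mathcal M_0$ in $L^2(\Omega)$ is $\mathcal M_0\cup\mathcal B$. More precisely:*

*(a) If $N(u_n;\mu_n)=0$ with $\mu_n\in P$, $|\mu_n|\to\infty$ and $u_n\to u$ in $L^2$, then $u\in\mathcal B$.*

*(b) For every $K\ge0$ and $u\in\mathcal B$, there are equilibria $u_n\to u$ in $L^2$ with this value of $K$ and with $\gamma_n\to\infty$.*

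Below, $\lesssim$ and $O(\cdot)$ hide constants independent of the asymptotic parameter, and $c$ denotes a positive constant of the same kind.

## 3 Limits of equilibria

Bounded parameters produce no new limits.

**Lemma 1** *For each $\Lambda>0$, the solutions $(u,\mu,C)$ of $N(u;\mu)+C(u_T-u)=0$ with $\mu\in P$, $|\mu|\le\Lambda$, $\|u\|\le\Lambda$ and $0\le C\le1$ form a compact subset of $L^2\times P\times[0,1]$.*

*Proof* Multiplying by $u$ and using $\gamma\ge0$ gives $\|(\Delta+K^2)u\|^2\lesssim1+\|u\|_\infty\|u\|^2\lesssim 1+\|u\|_{H^2}$. Thus $u$ is bounded in $H^2$. This space embeds compactly in $L^\infty$, so the equation passes to the limit. ∎

The first statement of Theorem 1 therefore follows from (a) and (b).

*Proof of Theorem 1(a)* Let $\Lambda_n=|\alpha_n|+|\beta_n|+\gamma_n\to\infty$, and write the equation as

$$\Lambda_n^{-1}(\Delta+K_n^2)^2u_n=q_n(u_n),\qquad q_n(s)=a_ns+b_ns^2-c_ns^3. \tag{2}$$

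Since $|a_n|+|b_n|+c_n=1$, a subsequence of $q_n$ converges to a nonzero polynomial $q$. Multiplying by $u_n$ gives

$$\Lambda_n^{-1}\|(\Delta+K_n^2)u_n\|^2+c_n\|u_n\|_4^4=a_n\|u_n\|^2+b_n\int u_n^3. \tag{3}$$

The right side is $\lesssim1+\|u_n\|_4^2$, so $c_n\|u_n\|_4^2\lesssim1$. For every measurable $E$ it follows that $c_n\int_E|u_n|^3\lesssim\|u_n\|_{L^2(E)}$. Hence $q_n(u_n)$ is uniformly integrable, and converges to $q(u)$ in $L^1$. The left side of (2) tends to zero in distributions, so $q(u)=0$ almost everywhere.

If $u$ takes at most one nonzero value, then $u\in\mathcal B$. Otherwise it takes two nonzero values $h_1\ne h_2$ on sets of positive measure, and $q(s)=-c_*s(s-h_1)(s-h_2)$ with $c_*=\lim c_n>0$. Then $u_n$ is bounded in $L^4$ and converges in $L^3$. Since $\int uq(u)=0$, the right side of (3) tends to $c_*\|u\|_4^4$. Lower semicontinuity now shows that

$$u_n\to u\ \text{ in }L^4,\qquad \Lambda_n^{-1}\|u_n\|_{H^2}^2\to0.$$

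Multiply (2) by $X\cdot\nabla u_n$, where $X$ is a smooth periodic vector field. After integration by parts, the only term with a third derivative is $\int\Delta u_n\,X\cdot\nabla\Delta u_n=-\frac12\int(\Delta u_n)^2\,\nabla\cdot X$. The left side is therefore $O(\Lambda_n^{-1}\|u_n\|_{H^2}^2)$. In the limit, $\int Q(u)\,\nabla\cdot X=0$, where $Q'=q$ and $Q(0)=0$.

Thus $Q(u)$ is constant, which is Maxwell's equal area rule. Since

$$Q(h_2)-Q(h_1)=\tfrac{c_*}{12}(h_2-h_1)^3(h_1+h_2),$$

it follows that $h_2=-h_1$. Then $Q(h_1)=c_*h_1^4/4\ne Q(0)$, so $u$ takes only the values $\pm h_1$. ∎

## 4 Walls and droplets

Fix $K$. For small $\epsilon$ and $\eta$, consider

$$S(v)\equiv\Delta^2v+2\kappa\Delta v+f(v)=0,\qquad f(v)=(v^2-1)(v+\eta),\qquad\kappa=K^2\epsilon^2, \tag{4}$$

on $\Omega_\epsilon=(\mathbb R/\epsilon^{-1}\mathbb Z)^2$. Its energy is

$$F(v)=\int\tfrac12(\Delta v)^2-\kappa|\nabla v|^2+W(v),\qquad W'=f,\quad W(-1)=0.$$

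The linearization of $S$ at $V$ is denoted $L_V$.

If $v$ solves (4), $h\neq0$ and $s_0\in\{-1,-\eta\}$, then

$$u(x)=h\,\big(v(x/\epsilon)-s_0\big) \tag{5}$$

is an equilibrium of (1) with $\gamma=\epsilon^{-4}h^{-2}$. This is because $f(s_0+u/h)$ is a cubic in $u$ with no constant term. To prove Theorem 1(b), it therefore suffices to approximate $2\cdot\mathbf 1_E-1$ by functions $v(\cdot/\epsilon)$, with $\epsilon$ and $\eta$ arbitrarily small.

### 4.1 Finite dimensional reduction

The following standard reduction (e.g. Floer and Weinstein 1986) is used on $\mathbb R$ and on $\Omega_\epsilon$.

**Lemma 2** *Let $V_\xi$ be a smooth, uniformly bounded family of functions depending on $\xi\in\mathbb R^m$. Let $Z$ be the span of the $\partial_{\xi_i}V$, and $\Pi$ the projection onto $Z^\perp$. Suppose for some $M\ge1$ that the Gram matrix of the $\partial_{\xi_i}V$ is at least $1/M$, that $\|\partial_\xi^2V\|\le M$, and that*

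$$\|S(V)\|\le\delta_0,\qquad\|w\|_{H^4}\le M\|\Pi L_Vw\|\quad\text{for }w\perp Z.$$

*If $M^3\delta_0$ is small, there is a smooth family $w_\xi\perp Z$ with $\|w\|_{H^4}\le2M\delta_0$ and $S(V+w)\in Z$. The reduced energy satisfies*

$$e(\xi)\equiv F(V+w)=F(V)+O(M^2\delta_0^2),$$

*and $S(V+w)=0$ at its critical points.*

*Proof* The self-adjoint operator $\Pi L_V\Pi$ is invertible on $Z^\perp$. Since $H^4\subset L^\infty$ uniformly, the contraction mapping theorem gives $w$, and Taylor expansion gives $e$. If $S(V+w)=\sum\theta_i\partial_iV$, then differentiating $\langle w,\partial_iV\rangle=0$ yields

$$\partial_je=\sum_i\theta_i\big(\langle\partial_iV,\partial_jV\rangle-\langle\partial_{ij}V,w\rangle\big).$$

The matrix on the right is invertible. ∎

A localization formula is also needed. If $\chi_1^2+\chi_2^2=1$, and the first two derivatives of the $\chi_i$ are $O(1/d)$ with $d\ge1$, then

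$$\langle L_Vv,v\rangle=\sum_i\langle L_V\chi_iv,\chi_iv\rangle+O(1/d)\|v\|_{H^2}^2. \tag{6}$$

### 4.2 Multilayer walls

In this subsection $\eta=\kappa=0$, and there is one space variable $s$. Put $a=2^{-1/4}$ and $\lambda_0=a(1+i)$, so that $\lambda_0^4=-2$.

Let $\psi$ be a nonconstant solution of $\psi''''+\psi^3-\psi=0$ with limits in $\{\pm1\}$ at both ends. If $\psi(+\infty)=s_0$, then $t=\psi-s_0$ solves $t''''+2t=-n(t)$, where $n(t)=3s_0t^2+t^3$. Both stable eigenvalues of the rest point have real part $-a$. Hence $t=O(e^{-as})$ as $s\to\infty$, and $t$ decays at no faster exponential rate.

The Green's function of $\partial^4+2$ has the form $G_1=\mathrm{Re}(b_0e^{-\lambda_0|s|})$. The identity $t=-G_1*n(t)$ therefore gives

$$t=-\mathrm{Re}\big(b_0\,m(\psi)e^{-\lambda_0s}\big)+O(e^{-2as}),\qquad m(\psi)\equiv\int n(t)e^{\lambda_0s}\,ds\ne0. \tag{7}$$

This expansion may be differentiated twice, and a similar one holds at $-\infty$.

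Such a solution is called a *wall* if $L_\psi\ge0$ and its kernel is spanned by $\psi'$. Its *tension* is $\tau=\int(\psi'')^2$. The essential spectrum of $L_\psi$ is $[2,\infty)$, so a wall satisfies

$$\langle L_\psi z,z\rangle\ge c\|z\|_{H^2}^2-c^{-1}\langle z,\psi'\rangle^2. \tag{8}$$

**Lemma 3** *There is a wall $\psi_1$ going from $1$ to $-1$.*

*Proof* Minimize $F$ over odd functions in $H^2_{\rm loc}$. A minimizer $\psi$ exists by the direct method, and it solves the equation. Finite energy makes it uniformly continuous and forces $\psi^2\to1$. After a change of sign it goes from $1$ to $-1$.

Comparison with $\tanh(2s/3)$ gives $F(\psi)\le\frac8{15}(\frac23)^3+\frac12<\frac23$. Stationarity under dilations gives $\int W(\psi)=\frac34F(\psi)$. Thus $H=3(1-\psi^2)$ satisfies $\|H\|^2=27F(\psi)<18$. Also

$$\|G_1\|^2=\frac1{2\pi}\int\frac{dk}{(k^4+2)^2}=\frac38\,2^{-9/4}<\frac1{12}.$$

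Following the Birman–Schwinger method (Reed and Simon 1978), write $L_\psi=A_1^{1/2}(1-T)A_1^{1/2}$, with $A_1=\partial^4+2$ and $T=A_1^{-1/2}HA_1^{-1/2}$. Then

$$\operatorname{tr}T^2=\iint H(s)\,G_1(s-s')^2H(s')\,ds\,ds'\le\|H\|^2\|G_1\|^2<\tfrac32.$$

The operator $T$ has the eigenvalue $1$, with eigenvector $A_1^{1/2}\psi'$. This eigenvalue must be simple, and all others have modulus less than $1$. ∎

**Lemma 4** *For each odd $k$ there is a wall $\psi_k$ from $1$ to $-1$ whose tension satisfies $|\tau_k-k\tau_1|<\tau_1/2$.*

*Proof* By induction and the symmetry $\psi\to-\psi$, it suffices to join two walls with $\varphi_1(+\infty)=1=\varphi_2(-\infty)$ into a wall whose tension is arbitrarily close to the sum of theirs.

For large $d$, let $t_1=\varphi_1-1$, $t_2=\varphi_2(\cdot-d)-1$ and $V=1+t_1+t_2$. Then

$$S(V)=t_1t_2(6+3t_1+3t_2),\qquad\|S(V)\|\lesssim d^{1/2}e^{-ad}.$$

By (6) and (8), $L_V$ is uniformly coercive on $Z^\perp$, where $Z=\operatorname{span}(t_1',t_2')$. Apply Lemma 2 with the two wall positions as parameters. Expanding the quartic energy and using the equation for $t_2$ gives

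$$e=F(\varphi_1)+F(\varphi_2)+J(d)+O(de^{-2ad}),\qquad J(d)=\int n(t_1)t_2 .$$

By (7), $t_2=\mathrm{Re}(be^{\lambda_0(s-d)})+O(e^{3a(s-d)/2})$ on all of $\mathbb R$, with $b\ne0$. Therefore

$$J(d)=\mathrm{Re}\big(b\,m(\varphi_1)e^{-\lambda_0d}\big)+O(e^{-3ad/2}),$$

and the corresponding formula holds for $J''$. It follows that $e$ has arbitrarily large local minimizers $d$ at which $J''(d)\ge ce^{-ad}$. They give solutions $\psi=V+w$, whose tensions approach the required sum.

It remains to examine $L=L_\psi$. Note that $\|Lt_i'\|\lesssim d^{1/2}e^{-ad}$ and $L(t_1'+t_2'+w')=0$. Up to errors $O(de^{-2ad})$, this gives

$$\langle Lt_1',t_1'\rangle=-\langle t_1',Lt_2'\rangle=-\int\big(n'(t_1+t_2+w)-n'(t_2)\big)t_1't_2'=-\int n'(t_1)t_1't_2'=J''(d).$$

For $z\perp Z$, therefore,

$$\langle L(\theta t_1'+z),\theta t_1'+z\rangle\ge c\,\theta^2e^{-ad}-O(d^{1/2}e^{-ad})|\theta|\|z\|+c\|z\|^2.$$

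So $L$ is positive definite on a subspace of codimension one. Since $L\psi'=0$, $\psi$ is a wall. ∎

### 4.3 Droplets

Radial solutions of (4) in $\mathbb R^2$ are constructed next. Write

$$S(-1+t)=At+n(t),\qquad A=\Delta^2+2\kappa\Delta+2(1-\eta),\qquad n(t)=(\eta-3)t^2+t^3.$$

Then $A=(\lambda^2-\Delta)(\bar\lambda^2-\Delta)$, where $\lambda$ depends smoothly on $(\eta,\kappa)$ and equals $\lambda_0$ at $(0,0)$. In terms of the modified Bessel functions $\mathsf I_0$ and $\mathsf K_0$, the Green's function of $A$ is

$$G(x)=-\frac{\mathrm{Im}\,\mathsf K_0(\lambda|x|)}{2\pi\,\mathrm{Im}\,\lambda^2}. \tag{9}$$

Set $a'=0.95a$. For small $\eta$ and $\kappa$, $|G(x)|\lesssim e^{-0.99a|x|}$.

Fix a wall $\psi$ from $1$ to $-1$ with tension $\tau$. Let

$$U_0(r)=1+\chi(r/R)\big(\psi(r-R)-1\big),$$

where $\chi$ is smooth, vanishes on $[0,\frac14]$, and equals $1$ on $[\frac12,\infty)$.

**Lemma 5** *Fix $B>0$, and let $R$ be large, $|\eta|\le B/R$ and $0\le\kappa\le B/R^2$. There is a continuous function*

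$$\Theta(R,\eta,\kappa)=\tfrac43\eta R-2\tau+O(1/R)$$

*whose zeros give radial solutions $U$ of (4) with the following properties:*

*(a) $\|U-U_0\|_{H^4(\mathbb R^2)}\lesssim R^{-1/2}$;*

*(b) $U+1$ and each of its derivatives are $O(e^{-a'(r-R)_+})$;*

*(c) $\|v\|\lesssim R^2\|L_Uv\|$ for all $v$ orthogonal to $\partial_1U$ and $\partial_2U$.*

*Proof* **Coercivity.** Let $V$ be radial with $\|V-U_0\|_\infty=o(1)$, and let $Y=U_0'$. Denote by $Q_m(v)$ the quadratic form of $L_V$ at $v(r)e^{im\vartheta}$, divided by $2\pi$. For $m=0,1$,

$$Q_m(v)\ge c\,\|ve^{im\vartheta}\|_{H^2}^2\qquad\text{if }\int vY\,r\,dr=0. \tag{10}$$

To see this, use (6) with $\chi_1$ supported in $|r-R|\le R/2$ and $\chi_2$ in $|r-R|\ge R/4$. On the second set $f'(V)\ge1$, so the form is coercive there. On the first set put $z(s)=\sqrt r\,\chi_1v$, with $s=r-R$. Then

$$Q_m(\chi_1v)=\langle L_\psi z,z\rangle+o(1)\|z\|_{H^2}^2,\qquad\langle z,\psi'\rangle=o(1)\|v\|,$$

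and (8) applies.

**Existence.** The residual vanishes for $r\le R/4$. Elsewhere,

$$S(U_0)=\frac2r\psi'''(s)+\eta\big(\psi(s)^2-1\big)+O(R^{-2}e^{-a|s|/2}).$$

Thus $\|S(U_0)\|\lesssim R^{-1/2}$, and similarly $\|L_{U_0}Y\|\lesssim R^{-1/2}$. By (10) and contraction, there is a radial $w\perp Y$ with $S(U_0+w)\in\mathbb RY$ and $\|w\|_{H^4}\lesssim R^{-1/2}$. It depends continuously on the parameters. Define

$$2\pi\Theta=\langle S(U_0+w),Y\rangle=\langle S(U_0),Y\rangle+\langle w,L_{U_0}Y\rangle+O(\|w\|^2).$$

The expansion of $\Theta$ follows from $\int\psi'''\psi'=-\tau$ and $\int(\psi^2-1)\psi'=\frac43$. When $\Theta=0$, the function $U=U_0+w$ is a solution, and it satisfies (a).

**Decay.** The function $t=U+1$ satisfies $t=-G*n(t)$. Given $\theta>0$, (a) shows that $|n(t)|\le\theta|t|$ for $r\ge R+s_1$, with $s_1$ independent of large $R$. Use the bounded weight $\omega=\exp\big(a'\min((r-R)_+,\ell)\big)$. Since $\omega(x)\le\omega(y)e^{a'|x-y|}$,

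$$\sup\omega|t|\lesssim e^{a's_1}+\theta\sup\omega|t|.$$

Choose $\theta$ small and let $\ell\to\infty$. Interior elliptic estimates then bound the derivatives, which proves (b).

**Spectrum.** Now take $V=U$. The function $U'e^{i\vartheta}$ is in the kernel of $L_U$, and $\int U'Y\,r\,dr\ne0$. Any $v$ can therefore be written as $v=\theta U'+z$ with $z\perp Y$, and

$$Q_1(v)=Q_1(z)\ge c\|ze^{i\vartheta}\|_{H^2}^2. \tag{11}$$

Hence the mode $m=1$ has a simple zero eigenvalue, and the rest of its spectrum lies above $c$.

For $v\in C_c^\infty(0,\infty)$, put $y=v/r$ and $j=m^2-1$. The Laplacian in mode $1$ acts as $v\mapsto ry''+3y'$. Integration by parts gives the identity

$$Q_m(v)-Q_1(v)=\int\Big(2j\,(y')^2+\frac{j^2y^2}{r^2}-2\kappa j\,y^2\Big)r\,dr. \tag{12}$$

For $m\ge2$ such functions are dense in the form domain, and the last two terms of the integrand are together at least $-\kappa^2v^2$. Moreover $ry'=v'-v/r$, so that

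$$\int_{R/2}^{2R}(y')^2r\,dr\ge R^{-2}\big(c\,\theta^2R-c^{-1}\|ze^{i\vartheta}\|_{H^2}^2\big).$$

Combine this with (11), $\|U'\|^2\lesssim R$ and $\kappa^2\lesssim R^{-4}$. The result is $Q_m(v)\ge cR^{-2}\|v\|^2$, uniformly in $m\ge2$.

For $m=0$, take $v=\chi_1U'$. The commutator $[L_U,\chi_1]$ has coefficients $O(1/R)$. It is supported where $|r-R|\ge R/4$, and there $U'$ has $H^3$ norm $O(R^{-1/2})$. Hence $Q_1(v)=O(R^{-2})$. Identity (12) with $j=-1$ then gives $Q_0(v)=-(2\tau+o(1))/R$.

Since $\|v\|^2\lesssim R$, there is a radial eigenvalue below $-cR^{-2}$. By (10), the rest of the radial spectrum lies above $c$. This proves (c). ∎

Droplets of different sizes can now be made to coexist. Fix $r_0>0$ and finitely many odd integers $k_i$, and put $r_i=r_0\tau_{k_i}/\tau_1$.

First take the wall $\psi_1$ and $R=r_0/\epsilon$. The intermediate value theorem gives a zero of $\Theta$ with

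$$\eta=\frac{3\tau_1}{2r_0}\,\epsilon+O(\epsilon^2). \tag{13}$$

Keep this $\eta$, and vary $R$ for each of the other walls. This gives droplets $U_i=-1+t_i$, all solving the same equation, with radii

$$R_i=r_i/\epsilon+O(1),\qquad R_i=r_0/\epsilon\ \text{ exactly if }k_i=1. \tag{14}$$

### 4.4 Interaction of two droplets

For $|\xi|=R_i+R_j+D$, define

$$J_{ij}(D)=\int_{\mathbb R^2}n(t_i(x))\,t_j(x-\xi)\,dx.$$

**Lemma 6** *For each $g>0$ there is a complex number $b_{ij}\ne0$, depending only on $g$, $r_0$ and the two walls, such that*

$$J_{ij}(D)=\epsilon^{-1/2}\big[\mathrm{Re}(b_{ij}e^{-\lambda_0D})+o(e^{-aD})\big]$$

*as $\epsilon\to0$, uniformly for bounded $D-g/\epsilon$.*

*Proof* We have $J_{ij}=-\big(n(t_i)*G*n(t_j)\big)(\xi)$. At points whose distances from the two discs are $s$ and $s'$, the integrand is

$$O\big(e^{-a'(2s+2s'+(D-s-s')_+)}\big)=O\big(e^{-a'(D+s+s')}\big).$$

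Restricting to $s,s'<0.4D$ therefore costs $O(\epsilon^{-4}e^{-1.4a'D})=o(e^{-aD})$.

The two truncated supports are disjoint. For a solution of $\Delta\phi=\lambda^2\phi$ in a disc, the mean over a concentric circle of radius $r$ is $\mathsf I_0(\lambda r)$ times the central value. Applying this twice to (9) gives

$$J_{ij}=\frac{\mathrm{Im}\big(\hat n_i\hat n_j\mathsf K_0(\lambda|\xi|)\big)}{2\pi\,\mathrm{Im}\,\lambda^2}+o(e^{-aD}),\qquad\hat n_i=2\pi\int_0^{R_i+0.4D}n(t_i)\,\mathsf I_0(\lambda r)\,r\,dr.$$

Recall that $\mathsf I_0(z)\sim e^z/\sqrt{2\pi z}$ and $\mathsf K_0(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$. By Lemma 5(a,b) and dominated convergence,

$$\hat n_i=(2\pi R_i/\lambda_0)^{1/2}e^{\lambda R_i}\big(m(\psi_{k_i})+o(1)\big).$$

The moments $m(\psi_{k_i})$ are nonzero by (7). Finally, (13) gives $\lambda=\lambda_0+\lambda_1\epsilon+O(\epsilon^2)$ for a constant $\lambda_1$. Hence $e^{-\lambda D}=(e^{-\lambda_1g}+o(1))e^{-\lambda_0D}$, and the formula follows. ∎

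## 5 Assembly of a picture

### 5.1 Rigid packings

The *gap* between two discs in $\Omega$ is the distance between them.

**Lemma 7** *Let $E\subset\Omega$ be measurable and $\theta>0$. There are $r_0,g>0$ and finitely many discs $B(x_j,r_j)$, with $r_j=r_0\tau_{k_j}/\tau_1$ and $r_j+4g<\frac14$, which have the following properties. Discs with $k_j=1$ are called nodes.*

*(a) The union of the discs differs from $E$ by measure less than $\theta$.*

*(b) All gaps are at least $g$. Pairs with gap exactly $g$ are called contacts, and $e_{ij}$ denotes the unit vector from $x_j$ to $x_i$ along a contact.*

*(c) Each disc which is not a node has exactly two contacts. Both are with nodes, and their directions are linearly independent.*

*(d) If vectors $\zeta_j$ satisfy $e_{ij}\cdot(\zeta_i-\zeta_j)=0$ for all contacts, then they are all equal.*

*Proof* By Vitali's covering theorem, $E$ can be approximated within $\theta/2$ by finitely many disjoint closed discs $B(c_j,\rho_j)\subset(0,1)^2$ with $\rho_j<\frac18$.

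Let $1/p$ be a large integer. Take the equilateral triangular lattice of spacing $p$ which is periodic in the first coordinate. Let $\mathcal A$ be the strip $\mathbb R\times[3p,1-3p]$ with the open discs $B(c_j,\rho_j+3p)$ and their horizontal integer translates removed. This set is connected.

Consider the closed lattice triangles which meet $\mathcal A$. The triangles containing any one point are linked through shared edges. By connectedness, any two triangles in the family are therefore joined by a chain with shared edges. Their vertices, regarded in $\Omega$, form the set $X$ of node centers. Every vertex is within $p$ of $\mathcal A$, and every point of $\mathcal A$ is within $p$ of a vertex.

Take $r_0\ll p$ and $g=p-2r_0$, so that two nodes are in contact exactly when they are lattice neighbors. By Lemma 4, choose $k_j>1$ with $|r_j-\rho_j|\le2r_0$. The corresponding disc is in contact with a node when their centers are at distance

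$$\hat r_j=p+r_0(\tau_{k_j}/\tau_1-1).$$

After excluding countably many $r_0$, no $\hat r_j$ is the circumradius of three nodes or half the distance between two.

Consider the compact set

$$\mathcal F_j=\{x\mid\ |x-c_j|\le5p,\ \operatorname{dist}(x,X)\ge\hat r_j\}.$$

It contains $c_j$, because $\operatorname{dist}(c_j,X)\ge\rho_j+2p$. It contains no point with $|x-c_j|=5p$, because such a point is within $\rho_j-2p$ of $\mathcal A$, and so within $\rho_j-p$ of $X$.

Let $x_j$ be a point of $\mathcal F_j$ farthest from $c_j$. If at most one node were at distance $\hat r_j$, then $\mathcal F_j$ would contain a short segment centered at $x_j$, which is impossible. The choice of $r_0$ now gives exactly two such nodes, in independent directions.

The large discs have moved by at most $5p$, so for small $p$ their mutual gaps exceed $g$. The nodes have total area $O(r_0^2/p^2)$. Taking first $p$ and then $r_0$ small gives (a)–(c).

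For (d), lift the displacements of the nodes to the plane. On each triangle they agree with an infinitesimal rigid motion, and triangles sharing an edge have the same motion. There is thus a single rigid motion. It is periodic in the first coordinate, so it is a translation. Property (c) extends this to the remaining discs. ∎

### 5.2 The approximate solution

Fix such a packing, and take the droplets (14) with centers

$$\xi_j=x_j/\epsilon+\zeta_j,$$

where the $\zeta_j$ range over a bounded set. Put $\delta=e^{-ag/\epsilon}$.

Cut off $t_j$ radially between $R_j+3g/\epsilon$ and $R_j+4g/\epsilon$, center it at $\xi_j$, and call the result $\tilde t_j$. Each support embeds in $\Omega_\epsilon$, and two supports meet through at most one periodic image. Define

$$V_\xi=-1+\sum_j\tilde t_j.$$

Let $d_j(x)$ be the distance from $x$ to the disc $B(\xi_j,R_j)$. Lemma 5(b) gives $|\tilde t_j|\lesssim e^{-a'd_j}$, and $d_i+d_j\ge g/\epsilon-O(1)$ for $i\ne j$. For distinct indices, therefore,

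$$|\tilde t_i\tilde t_j|\lesssim\delta^{0.95},\qquad|\tilde t_i\tilde t_j\tilde t_k|\lesssim\delta^{1.425}, \tag{15}$$

and the same holds with derivatives. The errors caused by the cutoffs are $O(\delta^2)$. Powers of $\epsilon$ can be absorbed by lowering an exponent, so that

$$\|S(V)\|\le\delta^{0.9},\qquad\|L_V\partial_k\tilde t_j\|\le\delta^{0.9}. \tag{16}$$

The Gram matrix of the $\partial_k\tilde t_j$ is diagonal up to exponentially small terms, with diagonal entries of order $1/\epsilon$.

**Lemma 8** *The hypotheses of Lemma 2 hold with $M\lesssim\epsilon^{-2}$.*

*Proof* Only the bound on the inverse needs to be checked. The operator $\Pi L_V\Pi$ has discrete spectrum on $Z^\perp$. Suppose that $v\perp Z$ is a normalized eigenfunction with eigenvalue $|\nu|\le c_0\epsilon^2$. Then $L_Vv=\nu v+z$ with $z\in Z$, and (16) shows that $z$ is exponentially small in $1/\epsilon$. Write

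$$(A-\nu)v=-n'(V+1)\,v+z.$$

The right side is bounded in $L^2$. It is exponentially small where all $d_j\ge g/(8\epsilon)$. The Green's function of $A-\nu$ on the torus is a sum of translates of a kernel of the form (9). It follows that $v$ is exponentially small in $H^3$ where all $d_j\ge g/(4\epsilon)$.

Let $\chi_j$ be a cutoff which equals $1$ for $d_j\le g/(4\epsilon)$ and vanishes for $d_j\ge g/(3\epsilon)$. Regard $\chi_jv$ as a function on the plane, and center $U_j$ at $\xi_j$. Both $(L_{U_j}-\nu)\chi_jv$ and $\langle\chi_jv,\partial_kU_j\rangle$ are exponentially small. If $c_0$ is small, Lemma 5(c) shows that $\chi_jv$ is exponentially small for every $j$. This contradicts $\|v\|=1$.

Thus $\|w\|\lesssim\epsilon^{-2}\|\Pi L_Vw\|$ for $w\perp Z$. The $H^4$ bound follows from elliptic regularity and (16). ∎

The energy is expanded next. Since $F(-1+t)=\frac12\langle At,t\rangle+\int\frac{\eta-3}3t^3+\frac14t^4$,

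$$F(V)=\sum_jF(-1+\tilde t_j)+\sum_{i<j}\int\Big[\big(A\tilde t_j+n(\tilde t_j)\big)\tilde t_i+n(\tilde t_i)\tilde t_j+\tfrac32\tilde t_i^2\tilde t_j^2\Big]+\cdots,$$

where the omitted monomials contain at least three distinct indices. The first sum does not depend on $\xi$, and $A\tilde t_j+n(\tilde t_j)$ is a cutoff error.

Let $D_{ij}=|\xi_i-\xi_j|-R_i-R_j$. Lemma 2 and (15) give

$$e(\xi)=\text{const}+\sum J_{ij}(D_{ij})+O(\delta^{1.4}),$$

summed over pairs whose supports meet. By Lemma 6, pairs with gap larger than $g$ contribute $o(\delta)$. Therefore

$$e(\xi)=\text{const}+\epsilon^{-1/2}\Big[\sum_{\rm contacts}\mathrm{Re}\big(b_{ij}e^{-\lambda_0D_{ij}}\big)+o(\delta)\Big], \tag{17}$$

uniformly for bounded $\zeta$.

### 5.3 Solution of the reduced problem

All contacts between nodes have the same coefficient $b$ in (17). Let $d_*$ be a strict local minimizer of $d\mapsto\mathrm{Re}(be^{-\lambda_0d})$. Restrict $\epsilon$ to the sequence

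$$g/\epsilon=d_*+2\pi\ell/a,\qquad\ell\in\mathbb N.$$

By (14), along a subsequence $R_i+R_j-(r_i+r_j)/\epsilon$ has a limit $s_{ij}$, which is zero for two nodes. For each contact,

$$D_{ij}=g/\epsilon+e_{ij}\cdot(\zeta_i-\zeta_j)-s_{ij}+o(1).$$

It follows that $\epsilon^{1/2}e^{2\pi\ell}(e-\text{const})$ converges locally uniformly to

$$\Phi(\zeta)=\sum_{\rm contacts}\phi_{ij}\big(e_{ij}\cdot(\zeta_i-\zeta_j)-s_{ij}\big),\qquad\phi_{ij}(s)=\mathrm{Re}\big(b_{ij}e^{-\lambda_0(d_*+s)}\big).$$

Set $\zeta_j^*=0$ at the nodes. This places each term between nodes at a strict local minimum. Every other $\phi_{ij}$ also has strict local minima, since $b_{ij}\ne0$. By Lemma 7(c), each remaining $\zeta_j^*$ can be chosen to place both of its terms at such minima.

By Lemma 7(d), $\zeta^*$ is then a strict local minimizer of $\Phi$ once one node is held fixed. For small $\epsilon$, the minimum of $e$ over a small closed ball around $\zeta^*$, with that node fixed, is therefore attained only in the interior. Since $e$ is invariant under common translations, a minimizer is a critical point. Lemma 2 gives an exact solution $v=V+w$ of (4).

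By Lemma 5(a,b), $v(\cdot/\epsilon)\to2\cdot\mathbf 1_{E'}-1$ in $L^2(\Omega)$, where $E'$ is the union of the discs. Also $\eta\to0$ by (13). Letting $\theta\to0$ in Lemma 7 and using (5) proves Theorem 1(b). ∎

These equilibria are unstable. The negative radial direction found in Lemma 5 remains a negative direction for the assembled solution, since the corrections are exponentially small.

## 6 Consequences for parameter estimation

If $u_T\in\mathcal B$ is not constant, Theorem 1 shows that the minimum distance problem has infimum zero and no solution. The following sections treat other kinds of data.

### 6.1 Data of finite resolution

Suppose that the misfit is measured only through pixel averages, or through finitely many other linear measurements. In that case every data set can be fitted, whether or not it is binary.

**Corollary 1** *Let $\phi_1,\dots,\phi_m\in L^2(\Omega)$ be linearly independent. The vectors $(\langle u,\phi_1\rangle,\dots,\langle u,\phi_m\rangle)$, for $u\in\mathcal M_0$, are dense in $\mathbb R^m$.*

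*Proof* Every vector is the measurement of a bounded function, say one with modulus at most $h$. Such a function is a weak limit of pictures with values $\pm h$, obtained by matching its averages on finer and finer squares. Each of these pictures is a strong limit of equilibria. ∎

### 6.2 Noisy target data

Return to the $L^2$ misfit. Let $u^*\in\mathcal M_0$ be nonconstant, and take

$$u_T^n=u^*+\sigma\omega_n,$$

where $\omega_n$ is constant on the cells of an $n\times n$ grid, with independent standard normal values. With $\omega$ a standard normal variable, define

$$m_*(\sigma)=\int_\Omega\mathbb E\,|u^*(x)+\sigma\omega|\,dx.$$

Since a minimizer need not exist, let $(u_n,\mu_n)$ be any equilibria with $\mu_n\in P$ and

$$\|u_n-u_T^n\|\le\operatorname{dist}(u_T^n,\mathcal M_0)+o(1).$$

**Theorem 2** *There is $\sigma_0>0$, depending on $u^*$ and $P$, such that for each fixed $\sigma>0$ the following hold almost surely as $n\to\infty$.*

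*(a) If $\sigma<\sigma_0$, then $u_n\to u^*$ and $\mu_n$ is bounded. Every accumulation point $\mu$ satisfies $N(u^*;\mu)=0$.*

*(b) If $m_*(\sigma)>\|u^*\|$, then $|\mu_n|\to\infty$. This applies in particular when $\sigma>\sqrt{\pi/2}\,\|u^*\|$.*

*Proof* Gaussian concentration and the Borel–Cantelli lemma give, almost surely,

$$\|\omega_n\|\to1,\qquad\omega_n\rightharpoonup0,\qquad\|u_T^n\|_1\to m_*(\sigma).$$

Hence, uniformly for $u$ in any compact subset of $L^2$,

$$\|u-u_T^n\|^2=\|u-u^*\|^2+\sigma^2+o(1). \tag{18}$$

(a) The function $u^*$ is continuous and nonconstant, so it is not in $\mathcal B$. By Theorem 1(a), there is $\sigma_0>0$ such that the equilibria within $2\sigma_0$ of $u^*$ have bounded parameters. By Lemma 1 they form a compact set. Comparison with $u^*$ gives $\|u_n-u^*\|\le2\sigma+o(1)$, so $u_n$ eventually lies in this set. The conclusions follow from (18) and Lemma 1.

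(b) Compare with the picture $h\operatorname{sign}u_T^n$, where $h=\|u_T^n\|_1$. By Theorem 1(b),

$$\operatorname{dist}(u_T^n,\mathcal M_0)^2\le\operatorname{dist}(u_T^n,\mathcal B)^2\le\|u_T^n\|^2-\|u_T^n\|_1^2\ \longrightarrow\ \sigma^2+\|u^*\|^2-m_*(\sigma)^2<\sigma^2. \tag{19}$$

If a subsequence of $\mu_n$ were bounded, Lemma 1 and (18) would give $\|u_n-u_T^n\|^2\ge\sigma^2-o(1)$ along it, contradicting (19). The last statement follows from $m_*(\sigma)\ge\sigma\sqrt{2/\pi}$. ∎

### 6.3 The regularized problem

The same competitors are present when the interpolation parameter $C$ is small.

**Theorem 3** *For every $u_T\in L^2(\Omega)$,*

$$\limsup_{C\to0}\ \operatorname{dist}(u_T,\mathcal M_C)\le\operatorname{dist}(u_T,\mathcal B).$$

*Proof* Fix a binary picture. Choose a packing and a small $\epsilon$ so that Sect. 5.3 approximates it as closely as desired. Let $\Xi$ be the compact set consisting of the ball of configurations used there and all of its common translates. Let $u_\xi$ be the function (5) corresponding to $V_\xi+w_\xi$, and put $\mathcal D(\xi)=\|u_\xi-u_T\|^2$.

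The fidelity term adds $C'\|u-u_T\|^2$ to the energy, where $C'$ is a fixed positive multiple of $C$. By the implicit function theorem, the reduction persists for small $C$, with $w_\xi$ changed by $O(C)$. The unperturbed $w_\xi$ is critical on $Z^\perp$, so the new reduced energy is

$$e(\xi)+C'\mathcal D(\xi)+O(C^2).$$

For small $C$, a minimizer $\xi_C$ over $\Xi$ is interior, and so gives an element of $\mathcal M_C$ within $O(C)$ of $u_{\xi_C}$. Let $\xi_0$ be the minimizer of $e$ found in Sect. 5.3. Since $e(\xi_C)\ge e(\xi_0)$, it follows that $\mathcal D(\xi_C)\le\mathcal D(\xi_0)+O(C)$. Finally, $u_{\xi_0}$ is as close to the chosen picture as desired. ∎

In the situation of Theorem 2(b), fix any $\Lambda$ and then a large $n$. By (18) and (19), all equilibria with $|\mu|\le\Lambda$ are strictly farther from the data than $\mathcal B$ is. Lemma 1 and Theorem 3 then show that, for all sufficiently small $C$, any global minimizer of the regularized problem has $|\mu|>\Lambda$.

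### 6.4 Example: stripes near onset

Near onset, stripes have the profile $h\cos(Kx_1)+o(h)$. For an exact cosine, $\|u^*\|=h/\sqrt2$, and the formula for the mean of the Rice distribution gives

$$m_*(\sigma)=\sigma\sqrt{2/\pi}\;e^{-z}\big[(1+2z)\mathsf I_0(z)+2z\,\mathsf I_1(z)\big],\qquad z=\frac{h^2}{4\sigma^2}.$$

Numerical evaluation shows that the condition of Theorem 2(b) is met for $\sigma$ above about $0.454h$. At $\sigma=h/2$, one has $m_*\approx0.723h$ and $\|u^*\|\approx0.707h$.

Both quantities are Lipschitz in $u^*$, so this strict inequality persists for true stripes sufficiently near onset. Noise of half the pattern amplitude is therefore enough to make the global estimate diverge.

## 7 Conclusion

This paper determined the closure of the Swift–Hohenberg equilibrium set on a periodic square, for bounded wavenumber and $\gamma\ge0$. Maxwell's rule limits the new elements to two families of binary pictures, and locking of droplets realizes all of them. For sufficiently noisy data, the thresholded image is a better fit than the state which generated it. The true equilibrium then fails to be the global minimizer, regardless of the algorithm used to search for it.

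This does not conflict with the accurate estimates reported by Glasner (2021). Those computations use a fixed discretization, start from moderate parameters, and reach equilibria by relaxation. The results here suggest that these features are part of the regularization, and that a bound on the parameters should be included in the formulation.

Several questions remain. The equilibria constructed here are unstable, and the closure of the stable equilibria is not determined. The case of unbounded $K$ is not covered. Theorem 2 also leaves a range of noise levels between its two conditions. Locating the exact transition would require a description of weakly convergent sequences of equilibria.
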